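# Comparing Exact and Approximate Random-Fit Blocking Probabilities on Large Elastic Optical Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the equiprobable exact states (EES) approximation of Singh and Jukan becomes exact when capacity and traffic grow in proportion. We consider random-fit allocation with Poisson arrivals, exponential holding times and finitely many request widths. For a single link, we find the limiting blocking probability of every class in the exact Markov model, at every load. The link behaves as if narrower requests had strict priority. The remaining results assume equal mean holding times. The limit then minimizes average blocking, and in overload with at least two widths it is strictly better than perfect defragmentation without admission control. EES has the same limit, but below capacity it can be wrong by a factor exponential in the capacity. If the largest width is $d\ge2$ and the load is $1-\varepsilon$ with $\varepsilon$ small, EES predicts a decay rate of order at least $\varepsilon^{d}$. The true rate is $O(\varepsilon^{d+1})$, and $O(\varepsilon^{2d})$ for a single class. At light load with at least two widths, EES errs exponentially in the other direction. In overloaded networks without converters, even its limit can be wrong.

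## I. Introduction

Elastic optical networks give each connection a block of adjacent spectrum slices. As connections come and go, the free spectrum breaks into gaps, and a request is lost if no gap is wide enough. Singh and Jukan [1] describe this process by an exact Markov chain, whose size is exponential in the number $C$ of slices per link. They also propose a tractable substitute, the EES approximation. It tracks only the number of occupied slices and treats all patterns with that occupancy as equally likely. They recommend it for random-fit (RF) allocation.

EES is needed precisely when $C$ is large, yet it has been assessed only numerically, and the evidence is mixed. On a link with 100 slices it agrees well with simulation. With 200 slices, one experiment in [1] gives $5.6\times10^{-6}$ for EES and $8.4\times10^{-5}$ by simulation. The difference is attributed there to numerical and sampling error.

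In this paper, we ask whether EES is correct for large $C$. To answer, we first determine the limit of the exact chain, which is in general not reversible. On a link, EES finds the right limit but can miss the rate at which blocking vanishes. Near capacity it is too optimistic by an exponential factor.

Section II places these results in the literature. Section III analyzes the exact link model, and Section IV compares it with EES. Section V treats multi-hop routes, Section VI gives examples, and Section VII concludes. The proofs are in the appendices.

## II. Related Work and Our Contribution

Exact link models appear in [2], [3], and [1] extends them to networks. Erreygers *et al.* [4] compute bounds for two classes on an aligned grid. It is well known from such numerical studies that fragmentation penalizes wide requests. We know of no earlier limit theorem for the blocking probabilities of the RF link, or for EES.

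Without contiguity, Kelly [5] found the large-capacity limit from the product-form distribution and showed that the Erlang fixed point approximation is asymptotically exact. Our question is the analogue for EES. Hunt and Laws [6] showed that trunk reservation is asymptotically optimal on such a link. Alanyali [7] derived fluid limits for random channel assignment on two links with a continuity constraint.

The closest results with packing constraints concern other systems. Ernst, Stolyar and Wang [8] prove that first-fit packs an infinite half-axis with negligible waste, for discrete item sizes. Two mechanisms in their proof also occur here: small items capture gaps left by large ones, and nearby gaps merge. Stolyar [9] studies uniformly random placement into separate servers, using an entropy-like Lyapunov function. For the loss version he proves local stability at subcritical load.

**Table I. Scope of the closest asymptotic results.**

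| Work | Constraint | Placement | Result |
|---|---|---|---|
| [5] | Total capacity | Irrelevant | Limiting blocking |
| [7] | Continuity, two links | Includes random | Fluid limits and blocking |
| [8] | Contiguity, no losses | First-fit | Limiting packing |
| [9] | Separate servers | Random | Local stability (loss model) |
| This paper | Contiguity, one link | Random | Limiting blocking, decay rate bounds |

Our main tool is a bound on the entropy production [10] of the stationary chain. Using such a quantity to identify stationary laws goes back to Holley [11]. The joint limit of scaled and unscaled variables follows Hunt and Kurtz [12]. The point specific to RF is that entropy production per slice stays bounded even in overload. This determines which spectrum patterns can have positive density, and that in turn determines the blocking probabilities.

## III. Exact Blocking Analysis

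### A. Link Model

We use the exact RF model of [1], under the following assumptions.

- The link has $C$ slices. Class $k\in\{1,\dots,K\}$ needs $d_k$ adjacent slices, where $d_1<\dots<d_K$.
- Class $k$ requests arrive as a Poisson process of rate $C\rho_k\mu_k$, with $\rho_k>0$. Holding times are exponential with rate $\mu_k$. All arrivals and holding times are independent.
- A request takes a uniformly chosen feasible position, and is lost if there is none.

All limits are as $C\to\infty$ with the other parameters fixed. The *load* is $L=\sum_k d_k\rho_k$.

We write a state $s$ as a word in the letters $0,1,\dots,K$. The letter $0$ is a free slice, and the letter $k$ is a whole class $k$ connection. Let $N_w(s)$ count the occurrences of a word $w$ as consecutive letters of $s$, overlaps included. Then $n_k=N_k$ is the number of class $k$ connections, and $A_k=N_{0^{d_k}}$ is the number of feasible positions for that class.

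The chain is finite and irreducible, with stationary law $\pi$. The per-class and average blocking probabilities are
$$B_k=\pi(A_k=0),\qquad B=\frac{\sum_k\rho_k\mu_kB_k}{\sum_k\rho_k\mu_k}.$$

### B. Limiting Blocking Probabilities

Suppose that capacity is handed out in order of increasing width. The carried traffic per slice is then
$$y_k^*=\min\Big\{\rho_k,\ \frac1{d_k}\Big(1-\sum_{i<k}d_i\rho_i\Big)^{+}\Big\}.$$
This is the only vector $y$ with $0\le y_k\le\rho_k$ and $\sum_kd_ky_k\le1$ such that, for every $k$,
$$y_k<\rho_k\ \Longrightarrow\ \sum_id_iy_i=1\ \text{ and }\ y_l=0\text{ for all }l>k.\tag{1}$$
To see uniqueness, apply (1) to the first $k$, if any, with $y_k<\rho_k$.

**Theorem 1.** *On an RF link at any load, $n_k/C\to y_k^*$ in probability and $B_k\to1-y_k^*/\rho_k$ for every $k$.*

Thus fragmentation costs no capacity in the limit, and at most one class is partially blocked.

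For comparison, call a link *defragmented* if it admits a request whenever enough slices are free in total. For $L>1$, its class $k$ blocking probability tends to $1-\xi^{d_k}$, where $\xi\in(0,1)$ solves $\sum_kd_k\rho_k\xi^{d_k}=1$ [5].

**Corollary 1.** *Let all $\mu_k$ be equal. RF asymptotically minimizes $B$ among all policies that do not foresee holding times or drop admitted connections, even if admission control and reallocation are allowed. If $L>1$ and $K\ge2$, its limiting $B$ is strictly smaller than that of the defragmented link.*

Below capacity, we can also identify the spectrum patterns.

**Theorem 2.** *Let $L=1-\varepsilon<1$. Put $\nu=\varepsilon+\sum_k\rho_k$, $\alpha_0=\varepsilon/\nu$ and $\alpha_k=\rho_k/\nu$. For every word $w=w_1\cdots w_m$,*
$$N_w/C\to\nu\,\alpha_{w_1}\cdots\alpha_{w_m}\quad\text{in probability}.$$

In particular, all orderings of a fixed collection of letters become equally frequent. This is a local version of the equiprobability premise of EES.

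## IV. Accuracy of the Reduced State Model

From here on, $\mu_k=1$ for all $k$, as in the experiments of [1].

### A. The EES Chain and Its Limit

Let $p_k(x)$ be the fraction of exact states with $x$ occupied slices that can admit class $k$. Let $\gamma_k(x)$ be the average of $n_k$ over all nonnegative integer vectors with $\sum_id_in_i=x$. Note that
$$\sum_kd_k\gamma_k(x)=x.\tag{2}$$
The EES chain [1, Secs. IV and V] moves on the attainable occupancies. It jumps from $x$ to $x+d_k$ at rate $C\rho_kp_k(x)$, and to $x-d_k$ at rate $\gamma_k(x)$. Let $X$ have its stationary law $\hat\pi$. The approximate blocking probabilities are $\hat B_k=1-\mathbb E\,p_k(X)$, and $\hat B$ is their average with the same weights as $B$.

**Theorem 3.** *On a single link at any load, $\hat B_k\to1-y_k^*/\rho_k$ for every $k$. Hence $\hat B_k-B_k\to0$.*

### B. Relative Error Below Capacity

For $L<1$, both $B$ and $\hat B$ tend to zero, so their ratio is what matters. Write $\rho_k=L\omega_k$ and call $\omega$ the *traffic mix*. Define
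$$b_k=\max_i\,(d_i\bmod d_k),\qquad\kappa=\max_k\,(2d_k-b_k).$$
Always $\kappa\ge d_K+1$. For a single class, $\kappa=2d_1$.

**Theorem 4.** *On a single link, let $d_K\ge2$ and $L=1-\varepsilon$ with $0<\varepsilon\le1/(4d_K)$. For every $k$,*
$$\limsup_{C\to\infty}\,-\frac1C\log B\ \le\ \frac{72}{\rho_k}\,(4d_K\varepsilon)^{2d_k-b_k},\tag{3}$$
*whereas*
$$\liminf_{C\to\infty}\,-\frac1C\log\hat B\ \ge\ \frac1{2d_K^2}\Big(\frac{\varepsilon}{4d_K}\Big)^{d_K}.\tag{4}$$
*For fixed widths and mix, the true decay rate is therefore $O(\varepsilon^\kappa)$, and $B/\hat B$ grows exponentially in $C$ for every sufficiently small $\varepsilon>0$.*

The reason is easiest to see for one class of width $d$. By Theorem 2, the number of feasible positions is of order $\varepsilon^dC$. Under EES, they are all absent with probability $\exp(-\Omega(\varepsilon^dC))$. Under RF, arrivals are steered into exactly these positions, so a surplus of order $\varepsilon^dC$ arrivals exhausts them. Among order $C$ Poisson arrivals, such a surplus has the much larger probability $\exp(-O(\varepsilon^{2d}C))$.

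At light load the error has the opposite sign.

**Theorem 5.** *On a single link, fix $K\ge2$ widths and a mix. For every sufficiently small $L>0$, the ratio $\hat B/B$ grows exponentially in $C$.*

## V. Blocking on a Multi-hop Route

Consider any fixed network without spectrum conversion. A *stream* $o$ consists of a route and a class, and has width $d_o$ and arrival rate $C\rho_o$. RF chooses uniformly among the $A_o$ intervals of that width that are free on the whole route. Let $L_j$ be the sum of $d_o\rho_o$ over the streams that use link $j$.

In [1], each link $j$ has a reduced chain with stationary occupancy $X_j$, and the chains are coupled by reduced-load equations. We need only three features of these equations:

- The departure rates are $\gamma_k(x)$.
- The class $k$ setup rate is at most $p_k(x)$ times the class $k$ arrival rate offered to the link.
- A class $k$ stream with $l$ hops is assigned $1-\hat B_o=\prod_{j}\mathbb E[p_k(X_j)^l]$, the product being over its route.

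**Theorem 6.** *Suppose that two distinct links on the route of $o$ carry one-hop streams $o_1$ and $o_2$, respectively, with $d_{o_i}\le d_o$ and $d_{o_i}\rho_{o_i}>1$ for $i=1,2$. Then $B_o\to1$. If $o$ belongs to the narrowest class and has $l$ hops, any solutions of the EES equations nevertheless satisfy*
$$\liminf_{C\to\infty}\,(1-\hat B_o)\ge\prod_{j}(1+2L_j)^{-l}>0.$$

Thus Theorem 3 fails already on the two-link line of [1], with a single class.

## VI. Numerical Examples

Table II evaluates the limits for the widths $\{4,6,10\}$ used in [1]. Defragmentation helps the widest class but raises average blocking.

**Table II. Limiting blocking probabilities on one link.**

| Traffic | Model | $B_1$ | $B_2$ | $B_3$ | $B$ |
|---|---|---|---|---|---|
| $\rho_k=0.06$ | RF and EES | 0 | 0 | 0.333 | 0.111 |
| | Defragmented | 0.092 | 0.135 | 0.215 | 0.148 |
| $\rho_k=0.1$ | RF and EES | 0 | 0 | 1 | 0.333 |
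| | Defragmented | 0.316 | 0.434 | 0.613 | 0.454 |

For the width sets $\{3,4\}$, $\{3,4,6\}$ and $\{4,6,10\}$, the exponents $(d_K,\kappa)$ in Theorem 4 are $(4,5)$, $(6,8)$ and $(10,14)$. The error in that theorem has the same sign as the discrepancy quoted in Section I, although the theorem does not cover the load of that experiment.

## VII. Conclusions

We found the large-capacity limit of the exact RF link model. With equal mean holding times, EES reproduces this limit, but it can misjudge small blocking probabilities exponentially in either direction. Near capacity the error is on the unsafe side for dimensioning, and it persists in exact arithmetic.

The bound (3) is one-sided. We have not proved that $B$ decays exponentially near capacity, or that $\kappa$ is the best exponent. Rates of convergence in Theorem 1 and the limit for general networks also remain open.

## Appendix A: Derivation of the Entropy Production Bound

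This appendix allows general $\mu_k$. It also covers networks without conversion, with $k$ indexing streams.

An *edge* is a pair $(s,s')$ where $s'$ arises from $s$ by admitting one connection, of class $k$ say. Its forward and backward stationary flows, divided by $C$, are
$$F^+=\frac{\pi(s)\rho_k\mu_k}{A_k(s)},\qquad F^-=\frac{\pi(s')\mu_k}{C}.$$
The entropy production per slice is the following sum of nonnegative terms:
$$\sigma=\sum_{\text{edges}}(F^+-F^-)\log\frac{F^+}{F^-}.$$

**Lemma 1.** *With $D=2\max_kd_k$,*
$$\sigma+\sum_k\mu_k\mathbb E\Big[\Big(\rho_k-\frac{n_k}C\Big)^{+}\log(A_k+D)\Big]\le\sum_k\mu_k\rho_k\,\mathbb E\log\frac{A_k+D}{\max(A_k,1)}+o(1).$$
*The right side is bounded, and it tends to zero if every $A_k\to\infty$ in probability.*

*Proof.* Put $V(s)=-\log\pi(s)+\sum_kn_k(s)\log(C\rho_k)$. On a class $k$ edge,
$$\log(F^+/F^-)=V(s')-V(s)-\log A_k(s).$$
Global balance gives $\sum(F^+-F^-)(V(s')-V(s))=0$. Hence $\sigma=\sum(F^--F^+)\log A_k(s)$.

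A class $k$ connection overlaps at most $2d_k-1$ positions of its own class, so $A_k(s)\le A_k(s')+D$. Therefore
$$\sigma\le\sum_k\mu_k\,\mathbb E\Big[\frac{n_k}C\log(A_k+D)-\rho_k\log\max(A_k,1)\Big].$$
Substitute $n_k/C=\rho_k-(\rho_k-n_k/C)^++(n_k/C-\rho_k)^+$. By comparison with an infinite-server system, $n_k$ is stochastically at most a Poisson variable of mean $C\rho_k$. Thus $\mathbb E(n_k/C-\rho_k)^+\le\sqrt{\rho_k/C}$. Since $A_k\le C$, this last term contributes $O(C^{-1/2}\log C)$. ∎

For a function $g$ from edges to $[0,1]$, write $F^\pm(g)=\sum gF^\pm$. For every $\Lambda\ge2$,
$$F^\pm(g)\le\Lambda F^\mp(g)+\frac{2\sigma}{\log\Lambda},\qquad|F^+(g)-F^-(g)|=O(\sqrt\sigma).\tag{5}$$
The first bound holds because $a>\Lambda b$ implies $(a-b)\log(a/b)\ge\frac a2\log\Lambda$. The second follows from $(a-b)\log(a/b)\ge(a-b)^2/(a+b)$ and the Cauchy–Schwarz inequality, since the total flows are bounded.

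## Appendix B: Derivation of the Exact Limits

Let $Q_w=N_w/C$ for nonempty words $w$. If $w$ contains $0^{d_k}$, let $R_{k,w}=N_w/A_k$, with $0/0=0$. These variables lie in $[0,1]$. Regard each $A_k$ as an element of the compact space $\{0,1,\dots,\infty\}$.

Every subsequence then has a further subsequence along which $(Q,R,A)$ converges in law. Fix such a limit $(q,r,a)$. By Skorokhod's theorem, we may treat the convergence as almost sure when taking limits of pathwise relations.

**Lemma 2.** *Let $u,v$ be possibly empty words, and let $w=u0^{d_k}v$. Almost surely,*
$$q_{ukv}>0\iff\mathbb E[r_{k,w}\mid q]>0.$$
*If $\sigma\to0$, then $q_{ukv}=\rho_k\,\mathbb E[r_{k,w}\mid q]$ almost surely.*

*Proof.* Let $\phi$ be a continuous $[0,1]$-valued function of finitely many coordinates of $Q$. Set $g=\phi(Q(s))$ on the edges that place a class $k$ connection immediately between $u$ and $v$, and $g=0$ elsewhere. A transition changes each coordinate of $Q$ by $O(1/C)$. Hence
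$$F^+(g)\to\mu_k\rho_k\,\mathbb E[\phi(q)r_{k,w}]=:M^+(\phi),\qquad F^-(g)\to\mu_k\,\mathbb E[\phi(q)q_{ukv}]=:M^-(\phi).$$
By (5) and Lemma 1,
$$M^\pm(\phi)\le\Lambda M^\mp(\phi)+c/\log\Lambda,$$
with $c$ independent of $\phi$ and $\Lambda$. Approximation in $L^1$ extends this to all Borel $\phi$ with values in $[0,1]$. Taking indicators and letting $\Lambda\to\infty$ shows that the measures $M^+$ and $M^-$ have the same null sets. This is the first claim. If $\sigma\to0$, the second bound in (5) gives $M^+=M^-$. ∎

### Proof of Theorem 1

Almost surely, $q_0+\sum_kd_kq_k=1$, and $q_k\le\rho_k$ by Poisson domination. We show that $(q_1,\dots,q_K)$ satisfies (1).

*Step 1: if $q_0>0$, then $q_{0^m}>0$ for every $m$.* The words $u0\cdot0^{d_k}\cdot v$ and $u\cdot0^{d_k}\cdot0v$ are the same. By Lemma 2, almost surely and for all $u,v,k$,
$$q_{u0kv}>0\iff q_{uk0v}>0.\tag{6}$$
Cutting a state into blocks of $\ell$ letters and counting zeros gives
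$$q_0\le\frac{m-1}{\ell}+\ell\sum_wq_w,$$
where the sum is over words of $\ell$ letters with at least $m$ zeros. If $q_0>0$ and $\ell$ is large, one such word has $q_w>0$. By (6), we can move its zeros to the front and keep its density positive. Hence $q_{0^m}>0$. In particular, $q_0>0$ implies that every $a_k=\infty$.

*Step 2: if $q_k<\rho_k$, then $a_k<\infty$ and $q_0=0$.* Lemma 1 and Fatou's lemma give
$$\mathbb E[(\rho_k-q_k)^+\log(a_k+D)]<\infty,$$
with $0\cdot\infty=0$. So $a_k<\infty$ almost surely on $\{q_k<\rho_k\}$, and Step 1 gives $q_0=0$ there.

*Step 3: if $q_k<\rho_k$, then $q_l=0$ for $l>k$.* Suppose that $H=\{q_k<\rho_k,\ q_l>0\}$ has positive probability. Apply Lemma 2 to class $l$ with $u,v$ empty. Since $r_{l,0^{d_l}}=\mathbf 1\{a_l>0\}$, the event $H\cap\{a_l>0\}$ has positive probability.

A feasible position for class $l$ contains $0^{d_k+1}$. On this event we therefore have $r_{k,0^{d_k+1}}\ge1/a_k$, which is positive by Step 2. Now apply Lemma 2 to class $k$ with $u$ empty and $v=0$. It gives $q_{k0}>0$ on a subset of $H$ of positive probability. But $q_{k0}\le q_0=0$ on $H$, a contradiction.

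Thus $q_k=y_k^*$ for every subsequential limit. Little's law, $\mathbb En_k=C\rho_k(1-B_k)$, completes the proof. ∎

### Proof of Corollary 1

Under any such policy, the carried traffic $y_k=\rho_k(1-B_k)$ satisfies $0\le y_k\le\rho_k$ and $\sum_kd_ky_k\le1$. Minimizing $B$ means maximizing $\sum_ky_k$. If (1) fails at $k$, this sum can be strictly increased by giving class $k$ unused capacity, or capacity taken from a wider class. So $y^*$ is the unique maximizer. For $L>1$ and $K\ge2$, the vector $(\rho_k\xi^{d_k})_k$ violates (1). ∎

### Proof of Theorem 2

By Theorem 1, $q_k=\rho_k$ and $q_0=\varepsilon$. By Step 1, every $A_k\to\infty$ in probability, so $\sigma\to0$. Also $r_{k,w}=q_w/q_{0^{d_k}}$. Lemma 2 now gives
$$q_{ukv}=z_k\,q_{u0^{d_k}v},\qquad z_k=\rho_k/q_{0^{d_k}}.\tag{7}$$

Fix a realization of $q$. Put $c_m=q_{0^m}$ for $m\ge1$, and $c_0=\nu$. Classifying occurrences of $0^m$ by the next letter gives
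$$c_m=c_{m+1}+\sum_kz_kc_{m+d_k},\qquad m\ge0.$$
Let $t\in(0,1)$ solve $t+\sum_kz_kt^{d_k}=1$. Then the positive sequence $h_m=c_m/t^m$ satisfies
$$h_m=t\,h_{m+1}+\sum_kz_kt^{d_k}h_{m+d_k}.\tag{8}$$

We claim that $h$ is bounded. By (8), $h_m$ is at least $\min(h_{m+1},\dots,h_{m+d_K})$. This minimum is therefore nonincreasing in $m$, and at most $h_0$. Since also $h_{m+1}\le h_m/t$, we obtain $h_{m+d_K}\le t^{-d_K}h_0$.

The characteristic equation of (8) is $t\lambda+\sum_kz_kt^{d_k}\lambda^{d_k}=1$. By the triangle inequality, its only root in the closed unit disc is $\lambda=1$, and this root is simple. A bounded solution of (8) is thus constant, so $c_m=\nu t^m$.

By (7), $q_w$ is $\nu$ times a product with one factor per letter, namely $t$ for the letter $0$ and $z_kt^{d_k}$ for the letter $k$. One-letter words identify these factors as $\alpha_0$ and $\alpha_k$. ∎

## Appendix C: Derivation of the EES Limit

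**Lemma 3.** *Let $f=C-x$. Then $p_k(x)\le C(d_Kf/C)^{d_k}$. If $f\ge d_k$, then also*
$$1-p_k(x)\le\exp\Big(-\frac{C}{2d_K^2}\Big(\frac{f}{d_KC}\Big)^{d_k}\Big).$$

*Proof.* We may assume $f\ge d_k$, since otherwise $p_k(x)=0$. Choose a uniform state with occupancy $x$ and condition on $n_1,\dots,n_K$. The result is a uniform ordering of $M$ letters, of which $f$ are zeros, where $C/d_K\le M\le C$. A given block of $d_k$ letters is all zeros with probability
$$\prod_{i=0}^{d_k-1}\frac{f-i}{M-i}\in\Big[\Big(\frac f{d_KC}\Big)^{d_k},\ \Big(\frac{d_Kf}C\Big)^{d_k}\Big].$$
A union bound gives the first claim.

A uniform permutation of a fixed vector is negatively associated [13]. In particular, for nonnegative decreasing functions of disjoint sets of its coordinates, the mean of the product is at most the product of the means. Apply this to the indicators of the zeros and the events "not all zeros" for $\lfloor M/d_k\rfloor\ge C/(2d_K^2)$ disjoint blocks. This gives the second claim. ∎

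### Proof of Theorem 3

Pass to a subsequence along which $\rho_i\,\mathbb Ep_i(X)\to y_i$ for every $i$. Put
$$\Delta(x)=\sum_id_i\rho_ip_i(x)-x/C.$$
Stationarity and (2) give $\mathbb E\Delta(X)=0$. Hence $\sum_id_iy_i=\lim\mathbb EX/C\le1$. It remains to check (1), so suppose that $y_k<\rho_k$.

Choose $\beta$ with $1-1/d_k<\beta<1-1/(d_k+1)$. Lemma 3 gives two uniform limits:

- on $f\ge C^\beta$, we have $p_i\to1$ for $i\le k$;
- on $f\le2C^\beta$, we have $p_i\to0$ for $i>k$.

Let $\psi(f)$ equal $1$ below $C^\beta$, equal $0$ above $2C^\beta$, and be linear in between. The generator applied to an antiderivative of $\psi$ equals $-C\psi\Delta+O(C^{1-\beta})$. Hence $\mathbb E[\psi\Delta]\to0$, and so $\mathbb E[(1-\psi)\Delta]\to0$.

Put $S=\sum_{i\le k}d_i\rho_i$. Since $1-p_k\le\psi+o(1)$ and $y_k<\rho_k$, we have $\liminf\mathbb E\psi>0$. Since $\psi\Delta\le\psi(S-1)+o(1)$, it follows that $S\ge1$. Next,
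$$(1-\psi)\Delta=(1-\psi)\Big(S-1+\frac fC+\sum_{i>k}d_i\rho_ip_i\Big)+o(1).$$
The three terms $S-1$, $f/C$ and the sum are nonnegative. Therefore $\mathbb E[(1-\psi)(f/C+\sum_{i>k}p_i)]\to0$. The same holds with $\psi$ in place of $1-\psi$, by the second uniform limit. Thus $\mathbb EX/C\to1$ and $y_i=0$ for $i>k$, which is (1). ∎

## Appendix D: Derivation of the Decay Rate Bounds

### Proof of Theorem 4

*The exact model.* Fix $k$, and write $d=d_k$ and $b=b_k$. In Theorem 2 we have $1/d_K\le\nu\le1$. Set
$$\eta=4\varepsilon/\nu\le4d_K\varepsilon\le1,\qquad\tau=\eta^b/4,\qquad\zeta=2\eta^d.$$
Run the stationary chain for the time $T$ given by $1-e^{-T}=\tau$. We bound the room available to new connections, and then let the arrivals exceed it.

Call a letter of the initial state *clear* if it is a zero or a connection that leaves by time $T$. Given the initial state, connections are clear independently with probability $\tau$. A *run* is a maximal block of clear letters.

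Give class $i$ the weight $W_i=\lfloor d_i/d\rfloor$ and the residue $d_i\bmod d$. Give a zero the weight $0$ and the residue $1$. A run of $\ell$ slices can hold connections of total weight at most $\lfloor\ell/d\rfloor$. If $U_i$ initial connections of class $i$ are clear, then
$$\sum_{\text{runs}}\lfloor\ell/d\rfloor=\sum_iW_iU_i+Z,\qquad Z=\sum_{\text{runs}}\Big\lfloor\frac{\text{residue sum of the run}}d\Big\rfloor.\tag{9}$$

Each residue is at most $d$. So $Z$ is at most the number of clear letters at which the residue sum, taken from the start of the run, is at least $d$.

To count these letters, read independent letters with law $\alpha$, marked clear as above, and stop before the first letter that is not clear. Let $R^*$ be the residue sum obtained. A letter is clear with probability at most $\alpha_0+\tau\le1/2$. Applying Theorem 2 to windows of $m$ letters, read from right to left, gives
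$$\limsup\mathbb EZ/C\le\Pr(R^*\ge d)+2^{-m}\quad\text{for every }m.$$
For one letter,
$$\mathbb E[\eta^{-\text{residue}};\ \text{clear}]\le\alpha_0/\eta+\tau\eta^{-b}=1/2.$$
Summing a geometric series gives $\mathbb E\eta^{-R^*}\le2$. Hence $\Pr(R^*\ge d)\le\zeta$, and $\limsup\mathbb EZ/C\le\zeta$.

Also $U_i/C\to\rho_i\tau$ in probability. By Markov's inequality, for large $C$ the total (9) is at most
$$C\Big(\sum_iW_i\rho_i\tau+\frac52\zeta\Big)\tag{10}$$
with probability at least $1/3$.

Assign a holding time to every request, admitted or not. Let $Y_i$ count the class $i$ requests that arrive in $(0,T]$ and whose holding times extend beyond $T$. The $Y_i$ are independent Poisson variables with means $C\rho_i\tau$, and they are independent of (9). If no request is lost, all these connections lie inside runs at time $T$. In that case $\sum_iW_iY_i$ is at most (9).

With probability tending to one,
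$$\sum_{i\ne k}W_iY_i\ge C\Big(\sum_{i\ne k}W_i\rho_i\tau-\frac\zeta2\Big).$$
If also $Y_k>C(\rho_k\tau+3\zeta)$, then $\sum_iW_iY_i$ exceeds (10), because $W_k=1$. For large $C$, the expected number of losses in $(0,T]$ therefore satisfies
$$TCB\sum_i\rho_i\ \ge\ \tfrac14\Pr\big(Y_k>C(\rho_k\tau+3\zeta)\big).$$
By Stirling's formula, a Poisson variable of mean $Cm$ exceeds $C(m+\delta)$ with probability $\exp(-CI+o(C))$, where
$$I=(m+\delta)\log(1+\delta/m)-\delta\le\delta^2/(2m).$$
Taking $m=\rho_k\tau$ and $\delta=3\zeta$ gives $I\le72\eta^{2d-b}/\rho_k$. This proves (3).

*The EES model.* Put $\theta=\varepsilon/(8d_K)$, and write the generator applied to $e^{\theta x}$ as $e^{\theta x}G(x)$. Using (2), $p_k\le1$, and $e^z-1\le z+z^2$ for $|z|\le1$, we get
$$G(x)\le\theta\big((1-\varepsilon)C-x\big)+2\theta^2d_KC=\theta\big((1-\tfrac34\varepsilon)C-x\big).$$
Thus $G\le\theta C$ everywhere, and $G\le-\theta\varepsilon C/4$ for $x\ge(1-\varepsilon/2)C$. From $\mathbb E[e^{\theta X}G(X)]=0$ we obtain
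$$\mathbb E\big[e^{\theta X};\ X\ge(1-\varepsilon/2)C\big]\le\frac4\varepsilon\,e^{\theta(1-\varepsilon/2)C}.$$
Consequently,
$$\Pr\big(X\ge(1-\varepsilon/4)C\big)\le\frac4\varepsilon\exp\Big(-\frac{\varepsilon^2C}{32d_K}\Big).$$
For smaller occupancies, $f\ge\varepsilon C/4$. Lemma 3 then shows that $1-p_k\le1-p_K$ decays at least at the rate in (4). Since $d_K\ge2$, that rate is the smaller of the two. This proves (4). The last assertion follows from $\kappa>d_K$. ∎

### Proof of Theorem 5

Let $L<1$. The constants $c$ and $c'$ below do not depend on $L$.

In the exact model, a blocking state has no gap of $d_K$ slices. If it holds $n$ connections, then $C\le nd_K+(n+1)(d_K-1)$. The number of connections is stochastically at most a Poisson variable of mean $CL$, so it reaches $n$ with probability at most $(CL)^n/n!$. Hence
$$\limsup\frac1C\log B\le\frac{\log L}{2d_K-1}+c.\tag{11}$$

For EES, let $n$ be the least multiple of $d_K$ with $n\ge C/(d_1+d_K-1)$, and put $x=d_1n$. For large $C$, one can arrange $n$ class 1 connections with all gaps shorter than $d_K$. There are at most $(K+1)^C$ states, so $1-p_K(x)\ge(K+1)^{-C}$.

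The total jump rate of the EES chain is at most $2C$. By global balance, a jump from $y$ to $y'$ at rate $\lambda$ implies $\hat\pi(y')\ge\hat\pi(y)\lambda/(2C)$. By (2), each $y>0$ has a downward jump of rate at least $y/(Kd_K)$. Descending from a most likely state gives
$$\hat\pi(0)\ge\frac1{C+1}\prod_{y=1}^C\frac y{2Kd_KC}\ge\frac{(6Kd_K)^{-C}}{C+1}.$$

Now climb from $0$ to $x$ by jumps of size $d_K$. Since $\lim x/C<1$, Lemma 3 gives $p_K\ge1/2$ along this path for large $C$. Thus $\hat\pi(x)\ge\hat\pi(0)(L\omega_K/4)^{x/d_K}$, and
$$\liminf\frac1C\log\hat B\ge\frac{d_1\log L}{d_K(d_1+d_K-1)}-c'.\tag{12}$$
Because $d_1<d_K$, the coefficient of $\log L$ is strictly smaller in (12) than in (11). For small $L$, the right side of (12) therefore exceeds that of (11). ∎

## Appendix E: Derivation of the Multi-hop Result

### Proof of Theorem 6

Label the two links 1 and 2 so that $d_{o_1}\le d_{o_2}$. Always $n_{o_i}/C\le1/d_{o_i}<\rho_{o_i}$. By Lemma 1, $\mathbb E\log(A_{o_i}+D)$ is bounded. So $A_{o_1}$ and $A_{o_2}$ are tight.

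Let $g$ indicate the edges that admit an $o_2$ connection on an interval that is also free on link 1. In any state, such connections occupy disjoint intervals, and each interval contains a feasible position for $o_1$. Hence $F^-(g)\le\mathbb EA_{o_1}/C$. This tends to zero, because $A_{o_1}$ is tight and at most $C$. Letting $C\to\infty$ and then $\Lambda\to\infty$ in (5) gives $F^+(g)\to0$.

Every feasible position for $o$ contains an interval of $d_{o_2}$ slices that is free on both links. Therefore
$$F^+(g)\ge\rho_{o_2}\,\mathbb E[1/A_{o_2};\ A_o>0].$$
Tightness of $A_{o_2}$ now gives $\Pr(A_o>0)\to0$, that is, $B_o\to1$.

For EES, stationarity on link $j$, together with (2) and $p_k\le p_1$, gives $\mathbb EX_j/C\le L_j\,\mathbb Ep_1(X_j)$. By Lemma 3 and Markov's inequality,
$$\mathbb Ep_1(X_j)\ge\Pr(X_j\le C/2)-o(1)\ge1-2L_j\,\mathbb Ep_1(X_j)-o(1).$$
So $\liminf\mathbb Ep_1(X_j)\ge(1+2L_j)^{-1}$. Jensen's inequality, $\mathbb E[p_1^l]\ge(\mathbb Ep_1)^l$, completes the proof. ∎
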